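\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue,linkcolor=blue,breaklinks=true}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bv}{\boldsymbol{v}}

\begin{document}

\title{EV Charging with Sticky Prices: A Short Proof of Approximate Nash Equilibrium and Approximate Social Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bo, Liu and Wang constructed mean field charging strategies for $N$ electric vehicles facing a sticky price, and proved that they are approximately optimal, with error $O(1/\sqrt N)$, in a non-cooperative and in a cooperative game. We give a short, self-contained proof of both theorems. Each follows from a convexity inequality and a variance bound by minimizing a quadratic in one real variable. Assuming that the initial charges and volatilities are uniformly bounded, we obtain the error $O(1/N)$ in the non-cooperative game for $N>2/c$, and in the cooperative game for $c>2$, where $c$ is the weight of the quadratic charging cost. We also show that the two solvability assumptions of the original theorems hold automatically, the cooperative one when $c>2$.
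\end{abstract}

\section{Introduction}

Electric vehicles (EVs) that draw power from one grid are coupled through the price of electricity. When there are many of them, one would like each to follow a charging rule that uses only its own state and a signal computed in advance. Mean field games, introduced by \citet{HMC06} and \citet{LL07}, supply such rules; see \citet{MCH13} and \citet{AGM26} for applications to charging. The rules come from an infinite population, so one must then bound what is lost by using them with $N$ agents.

For Nash equilibria the customary bound is $O(1/\sqrt N)$. It is often proved by first discarding deviations of large norm and then estimating the rest; a recent instance is \citet{FMP26}. The bound $O(1/N)$ was obtained by \citet{BHK14} for finite state games, and by \citet{HY21a} for linear-quadratic games, through rescaled high-dimensional Riccati equations. \citet{Liu26} gives a bound of this order, averaged over the opponents' types, for entropy-regularized linear-quadratic games.

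For social optima, \citet{HCM12} construct decentralized strategies by perturbing one agent at a time. A loss of $O(1/N)$ per agent is proved for linear-quadratic models by \citet{AM16} and \citet{HY21b}, again by analyzing matrix equations. With sticky prices, \citet{WH19} treat both the Nash and the social problem in an infinite-horizon production model, and use a passivity property for the latter.

The work closest to this paper is \citet{BLW25}, whose model and strategies we use unchanged. Its main results, Theorems 3.6 and 4.5, give the error $O(1/\sqrt N)$ in the two games. The difficulty is that the payment, price times charging rate, is not convex in the controls. Their proofs bound the approximation error by a multiple of the norm of the competing strategy, and so need an a priori bound on that norm. This comes from two coercivity lemmas, each based on a linear matrix inequality and the Positive Real Lemma. We know of no other proof of these two theorems.

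Our contributions are as follows. First, we show that the a priori bound is unnecessary. A deviation $h$ costs at least $\frac c2\|h\|^2$ against the mean field signal, and the price responds to the average charging rate through an operator of norm at most one. If the quadratic term is kept until the last line, it controls large and small deviations together. The proof then needs no coercivity lemma, matrix inequality, verification theorem or case distinction, and the same two lemmas serve both games. Second, under the boundedness assumption $(A_2)$ of \citet{BLW25}, this argument gives the error $O(1/N)$, for $N>2/c$ in the non-cooperative game and for $c>2$ in the cooperative game. The last condition is weaker than their assumption $(A_4)$, namely $(c-2)\eta>\alpha^2$. Third, we prove that their solvability assumption $(A_1)$ always holds, and that their solvability assumption $(A_3)$ holds when $c>2$.

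The tools themselves are standard. Lemma~\ref{lem:growth} is the sufficiency argument of the stochastic maximum principle with its quadratic remainder retained, as in \citet{CD13}. The last step of each main proof is the bound on the suboptimality of a strongly convex function by its squared gradient \citep[Section 9.1.2]{BV04}. Integral operators are used systematically in linear-quadratic games by \citet{ANV23}, and the integration by parts \eqref{eq:adjoint} already appears in \citet{BLW25}.

Section~\ref{sec:model} recalls the model. Sections~\ref{sec:nash} and~\ref{sec:soc} treat the non-cooperative and the cooperative game, and Section~\ref{sec:con} concludes. The two lemmas are proved in Appendix~\ref{app:lem}, and the solvability of the consistency equations in Appendix~\ref{app:prop}.

\section{The Model and the Optimal Strategies}\label{sec:model}

Fix constants $T,\alpha,\beta,\eta,c>0$, $\gamma\ge0$ and $\kappa,\zeta,p_0\in\mathbb R$. Let $W^1,\dots,W^N$ be independent Brownian motions with respect to a filtration $\mathbb F$ satisfying the usual conditions. The admissible strategies of each agent form the space $\A$ of real $\mathbb F$-progressively measurable processes $v$ with $\|v\|<\infty$, where
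\[
\ip vw=\E\int_0^Tv_tw_t\,dt,\qquad \|v\|^2=\ip vv .
\]
In particular, a strategy may use the information of all agents. We regard continuous functions on $[0,T]$ as elements of $\A$.

Agent $i$ chooses a charging rate $v^i\in\A$. Its stored energy $X^i$, the average rate $Q$ and the price $P$ satisfy
\begin{equation}\label{eq:model}
dX^i_t=v^i_t\,dt+\sigma_i\,dW^i_t,\qquad Q_t=\frac1N\sum_{i=1}^Nv^i_t,\qquad dP_t=\alpha(\beta-Q_t-P_t)\,dt,
\end{equation}
with $X^i_0=x^i_0\in\mathbb R$, $\sigma_i\ge0$ and $P_0=p_0$. Write $\bar x_0^N=\frac1N\sum_ix_0^i$. The part of the cost of agent $i$ that does not involve the price is
\[
C_i(v^i)=\E\left[\int_0^T\Big(\frac\eta2(X^i_t-\kappa)^2+\frac c2(v^i_t)^2\Big)dt+\frac\gamma2(X^i_T-\zeta)^2\right].
\]
The individual and social costs of a profile $\bv=(v^1,\dots,v^N)$ are
\[
J_i(\bv)=C_i(v^i)+\ip P{v^i},\qquad
J_{soc}(\bv)=\frac1N\sum_{i=1}^NJ_i(\bv)=\frac1N\sum_{i=1}^NC_i(v^i)+\ip PQ .
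\]

By \eqref{eq:model}, replacing $Q$ with $Q+h$ replaces $P$ with $P-Kh$, where
\begin{equation}\label{eq:K}
(Kh)_t=\int_0^t\alpha e^{-\alpha(t-s)}h_s\,ds,\qquad\text{and}\qquad \|Kh\|\le\|h\| .
\end{equation}
Indeed, the kernel has mass at most one in each variable. The Cauchy--Schwarz inequality therefore gives $(Kh)_t^2\le\int_0^t\alpha e^{-\alpha(t-s)}h_s^2\,ds$, and integrating in $t$ gives the bound.

\begin{definition}
A profile $\hat\bv\in\A^N$ is an $\epsilon_N$-Nash equilibrium if $J_i(v^i,\hat\bv^{-i})\ge J_i(\hat\bv)-\epsilon_N$ for all $i$ and all $v^i\in\A$. Here $\hat\bv^{-i}$ lists the strategies of the other agents.
\end{definition}

\begin{definition}
A profile $\check\bv\in\A^N$ is $\epsilon_N$-socially optimal if $J_{soc}(\bv)\ge J_{soc}(\check\bv)-\epsilon_N$ for all $\bv\in\A^N$.
\end{definition}

These are equivalent to the two-sided inequalities (2.4) and (2.5) of \citet{BLW25}, because the candidate profile is itself admissible.

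\section{The Non-cooperative Game}\label{sec:nash}

We proceed in three steps.
\begin{enumerate}
\item Define the response of the agents to an arbitrary deterministic price signal $\pi$.
\item Choose $\pi$ equal to the mean price that this response produces.
\item Bound the change in cost under a deviation $h$ from below by a quadratic in $\|h\|$.
\end{enumerate}

Put $\omega=\sqrt{\eta/c}$ and $\varphi(t)=\cosh(\omega(T-t))+\frac{\gamma}{c\omega}\sinh(\omega(T-t))$. On $[0,T]$ this function is positive and nonincreasing, and $\varphi''=\omega^2\varphi$. Hence $a=-c\varphi'/(2\varphi)$ is the solution on $[0,T]$ of the Riccati equation
\begin{equation}\label{eq:a}
a'=\frac{2a^2}c-\frac\eta2,\qquad a(T)=\frac\gamma2 .
\end{equation}
For a signal $\pi\in C[0,T]$, let $b,\bar x,\bar p$ solve the linear equations
\begin{equation}\label{eq:mf}
\left\{
\begin{aligned}
b'&=\eta\kappa+\frac{2a}c(b+\pi),& b(T)&=-\gamma\zeta,\\
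\bar x'&=\bar q:=-\frac{2a\bar x+b+\pi}c,& \bar x(0)&=\bar x_0^N,\\
\bar p'&=\alpha(\beta-\bar q-\bar p),& \bar p(0)&=p_0 .
\end{aligned}
\right.
\end{equation}
The \emph{response to $\pi$} is the profile given by the feedback
\begin{equation}\label{eq:fb}
v^i_t=-\frac{2a(t)X^i_t+b(t)+\pi(t)}c,\qquad i=1,\dots,N .
\end{equation}
With this feedback, $X^i$ solves a linear SDE driven by $W^i$ alone. So $v^i\in\A$, and $v^i$ does not change when another agent deviates.

The consistency condition of the non-cooperative game is $\pi=\bar p$. It turns \eqref{eq:mf} into the boundary value problem (3.9)--(3.10) of \citet{BLW25}, where $(b,\bar p,\bar q)$ is written $(B,\bar P,\bar Q)$.

\begin{proposition}\label{prop:nash}
System \eqref{eq:mf} with $\pi=\bar p$ has a unique solution. The solution depends on $N$ only through $\bar x_0^N$, and is an affine function of $\bar x_0^N$.
\end{proposition}

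We keep the original label for the one assumption that we need on the population.

\medskip
\noindent\textbf{Assumption} $\boldsymbol{(A_2)}$\textbf{:} There is a constant $R$, independent of $N$, with $|x_0^i|\le R$ and $\sigma_i\le R$ for all $i$.

\begin{theorem}\label{thm:nash}
Assume $(A_2)$. Let $\hat\bv$ be the response \eqref{eq:fb} to the signal $\pi=\bar p$ of Proposition~\ref{prop:nash}. There is a constant $M$, independent of $N$, such that for every $N>2/c$ the profile $\hat\bv$ is an $\epsilon_N$-Nash equilibrium with
\[
\epsilon_N=\frac{2M^2}{cN-2}.
\]
\end{theorem}

This contains Theorem 3.6 of \citet{BLW25}, which also assumes $(A_1)$ and gives $\epsilon_N=O(1/\sqrt N)$ for $N>4(\sqrt2+1)/c$. The proof uses two lemmas. They are stated for any signal, so that they also apply in Section~\ref{sec:soc}.

\begin{lemma}\label{lem:growth}
Let $\bv$ be the response to $\pi\in C[0,T]$. For every $i$ and every $h\in\A$,
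\[
C_i(v^i+h)-C_i(v^i)\ge\frac c2\|h\|^2-\ip\pi h .
\]
\end{lemma}

\begin{lemma}\label{lem:var}
Assume $(A_2)$. Let $\bv$ be the response to $\pi\in C[0,T]$, with average rate $Q$ and price $P$, and suppose that $|b+\pi|\le D$ on $[0,T]$. There is a constant $M$, depending only on $R$, $D$ and the fixed constants of the model, such that
\[
\max_i\|v^i\|\le M,\qquad \|P-\bar p\|\le\|Q-\bar q\|\le\frac M{\sqrt N}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
By Proposition~\ref{prop:nash} and $|\bar x_0^N|\le R$, the function $b+\pi$ is bounded uniformly in $N$. So Lemma~\ref{lem:var} holds with $M$ independent of $N$.

Let $\hat P$ be the price under $\hat\bv$. If agent $i$ switches to $\hat v^i+h$, with $h\in\A$, the price becomes $\hat P-\frac1NKh$. Using Lemma~\ref{lem:growth}, and then \eqref{eq:K} and Lemma~\ref{lem:var}, we get
\begin{align*}
J_i(\hat v^i+h,\hat\bv^{-i})-J_i(\hat\bv)
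&\ge\frac c2\|h\|^2+\ip{\hat P-\bar p}h-\frac1N\ip{Kh}{\hat v^i+h}\\
&\ge\Big(\frac c2-\frac1N\Big)\|h\|^2-\frac{2M}{\sqrt N}\|h\|
\ \ge\ -\frac{2M^2}{cN-2}.
\end{align*}
The second inequality also uses $1/N\le1/\sqrt N$. The last is $\lambda r^2-\mu r\ge-\mu^2/(4\lambda)$ for $\lambda>0$.
\end{proof}

\section{The Cooperative Game}\label{sec:soc}

We follow the same three steps with a different signal. It now includes the effect of present charging on the later payments of the whole population. The consistency condition is
\begin{equation}\label{eq:l}
\pi=\bar p+\alpha l,\qquad l'=\alpha l+\bar q,\qquad l(T)=0 .
\end{equation}
Equations \eqref{eq:mf} and \eqref{eq:l} form the boundary value problem for $(\bar p,\bar x,b,l)$ in Section 4 of \citet{BLW25}.

For $h\in\A$, the process $u=Kh$ satisfies $u'=\alpha(h-u)$ and $u_0=0$. Hence $(lu)'=\bar qu+\alpha lh$, and $lu$ vanishes at $0$ and at $T$. Integrating gives
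\begin{equation}\label{eq:adjoint}
\alpha\ip lh=-\ip{\bar q}{Kh}.
\end{equation}

\begin{proposition}\label{prop:soc}
If $c>2$, then \eqref{eq:mf} and \eqref{eq:l} have a unique solution. The solution depends on $N$ only through $\bar x_0^N$, and is an affine function of $\bar x_0^N$.
\end{proposition}

\begin{theorem}\label{thm:soc}
Assume $(A_2)$ and $c>2$. Let $\check\bv$ be the response \eqref{eq:fb} to the signal $\pi=\bar p+\alpha l$ of Proposition~\ref{prop:soc}. There is a constant $M$, independent of $N$, such that for every $N\ge1$ the profile $\check\bv$ is $\epsilon_N$-socially optimal with
\[
\epsilon_N=\frac{2M^2}{(c-2)N}.
\]
\end{theorem}

This contains Theorem 4.5 of \citet{BLW25}, which gives $\epsilon_N=O(1/\sqrt N)$ under $(A_2)$, $(A_3)$ and $(c-2)\eta>\alpha^2$.

\begin{proof}[Proof of Theorem~\ref{thm:soc}]
By Proposition~\ref{prop:soc} and $|\bar x_0^N|\le R$, Lemma~\ref{lem:var} again holds with $M$ independent of $N$.

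Let $\check Q$ and $\check P$ be the average rate and the price under $\check\bv$. Given $\bv\in\A^N$, put $h^i=v^i-\check v^i$ and $h=\frac1N\sum_ih^i$. Under $\bv$ the average rate is $\check Q+h$ and the price is $\check P-Kh$. Average Lemma~\ref{lem:growth} over $i$ and use $\frac1N\sum_i\|h^i\|^2\ge\|h\|^2$. Then apply \eqref{eq:adjoint}, and finally \eqref{eq:K} and Lemma~\ref{lem:var}:
\begin{align*}
J_{soc}(\bv)-J_{soc}(\check\bv)
&\ge\frac c2\|h\|^2-\ip{\bar p+\alpha l}h+\ip{\check P-Kh}{\check Q+h}-\ip{\check P}{\check Q}\\
&=\frac c2\|h\|^2-\ip{Kh}h+\ip{\check P-\bar p}h-\ip{\check Q-\bar q}{Kh}\\
&\ge\Big(\frac c2-1\Big)\|h\|^2-\frac{2M}{\sqrt N}\|h\|
\ \ge\ -\frac{2M^2}{(c-2)N}.\qedhere
\end{align*}
\end{proof}

\section{Conclusion}\label{sec:con}

The two theorems rest on one comparison. A deviation $h$ costs at least $\frac c2\|h\|^2$. Its own effect on the price recovers at most $\frac1N\|h\|^2$ for a single agent, and at most $\|h\|^2$ for the whole population. Under $(A_2)$, the remaining terms are at most $2M\|h\|/\sqrt N$ in size. This accounts for the conditions $N>2/c$ and $c>2$, and for the rate $1/N$. We do not claim that these conditions are necessary.

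\appendix

\section{Proofs of Auxiliary Lemmas}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $Y=2aX^i+b$, so that $cv^i+Y=-\pi$. By \eqref{eq:a} and \eqref{eq:mf}, the drift of $Y$ is
\[
\Big(\frac{4a^2}c-\eta\Big)X^i-\frac{2a}c(2aX^i+b+\pi)+\eta\kappa+\frac{2a}c(b+\pi)=-\eta(X^i-\kappa).
\]
Thus $dY_t=-\eta(X^i_t-\kappa)\,dt+2a(t)\sigma_i\,dW^i_t$, and $Y_T=\gamma(X^i_T-\zeta)$. Adding $h$ to the control adds $H_t=\int_0^th_s\,ds$ to the state. The product rule gives
\[
\E[Y_TH_T]=\ip Yh-\eta\ip{X^i-\kappa}H,
\]
where the stochastic integral has mean zero because $a$ is bounded and $\|H\|\le T\|h\|$. Expanding the squares in $C_i$ and dropping $\frac\eta2\|H\|^2+\frac\gamma2\E H_T^2\ge0$, we obtain
\begin{align*}
C_i(v^i+h)-C_i(v^i)&\ge\frac c2\|h\|^2+c\ip{v^i}h+\eta\ip{X^i-\kappa}H+\E[Y_TH_T]\\
&=\frac c2\|h\|^2+\ip{cv^i+Y}h=\frac c2\|h\|^2-\ip\pi h.\qedhere
\end{align*}
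\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Since $-2a/c=\varphi'/\varphi$, variation of constants gives
\[
X^i_t=\frac{\varphi(t)}{\varphi(0)}x_0^i+\int_0^t\frac{\varphi(t)}{\varphi(s)}\Big(\sigma_i\,dW^i_s-\frac{b(s)+\pi(s)}c\,ds\Big).
\]
The ratios lie in $(0,1]$, so $(\E|X^i_t|^2)^{1/2}\le R+R\sqrt T+TD/c$. By \eqref{eq:fb}, this gives the bound $\|v^i\|\le M$.

The function $\frac1N\sum_i\E X^i_t$ solves the same initial value problem as $\bar x$, so $\E Q_t=\bar q(t)$. Each $v^i_t$ is a function of $W^i$ alone, so these variables are independent. Therefore
\[
\|Q-\bar q\|^2=\frac1{N^2}\sum_{i=1}^N\int_0^T\operatorname{Var}(v^i_t)\,dt\le\frac1{N^2}\sum_{i=1}^N\|v^i\|^2\le\frac{M^2}N .
\]
Finally, $P-\bar p=-K(Q-\bar q)$, and \eqref{eq:K} applies.
\end{proof}

\section{Proofs of Auxiliary Propositions}\label{app:prop}

Each proposition concerns a system of $n$ linear ODEs, with $n=3$ or $4$, whose coefficients are continuous and independent of $N$. There are $n$ boundary conditions. The solutions of the ODEs form an affine space of dimension $n$, and taking boundary values is an affine map from this space to $\mathbb R^n$. If this map is injective, it has an affine inverse, which proves the proposition. So it suffices to show that the homogeneous problem, with $\kappa=\beta=\zeta=p_0=\bar x_0^N=0$, has only the zero solution.

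Assumptions $(A_1)$ and $(A_3)$ of \citet{BLW25} state exactly this for the two systems. The arguments below are thus needed only to remove those assumptions. In both we put $y=2a\bar x+b$. The drift computation in Lemma~\ref{lem:growth}, with $\kappa=0$, gives $y'=-\eta\bar x$.

\begin{proof}[Proof of Proposition~\ref{prop:nash}]
A nonzero solution of the homogeneous problem has $b(0)\ne0$, since $\bar x(0)=\bar p(0)=0$. Scale it so that $b(0)=1$. The vector $z=(y,-\bar x,\bar p)^\top$ satisfies
\[
z'=Gz,\qquad z(0)=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad
G=\begin{pmatrix}0&\eta&0\\ 1/c&0&1/c\\ \alpha/c&0&\alpha/c-\alpha\end{pmatrix}.
\]
The matrix $G+\alpha I$ has nonnegative entries, and hence so does $z(t)=e^{-\alpha t}e^{t(G+\alpha I)}z(0)$. Thus $\bar x\le0$ and $y'\ge0$. It follows that $b(T)=y(T)-\gamma\bar x(T)\ge1$, which contradicts $b(T)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:soc}]
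For a solution of the homogeneous problem we have $\bar p=-K\bar q$, $y=-c\bar q-\bar p-\alpha l$ and $y(T)=\gamma\bar x(T)$. Integrate $(\bar xy)'$ over $[0,T]$, and use \eqref{eq:adjoint} with $h=\bar q$ and then \eqref{eq:K}:
\[
0\le\gamma\bar x(T)^2+\eta\|\bar x\|^2=\ip y{\bar q}=-c\|\bar q\|^2+2\ip{K\bar q}{\bar q}\le(2-c)\|\bar q\|^2 .
\]
Since $c>2$, we get $\bar q=0$. Then $\bar x=\bar p=l=0$, and so $b=y=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abi Jaber et~al.(2023)]{ANV23}
Abi Jaber, E., Neuman, E. and Vo{\ss}, M. (2023). Equilibrium in functional stochastic games with mean-field interaction. arXiv:2306.05433.

\bibitem[Al Dandachly et~al.(2026)]{AGM26}
Al Dandachly, N., Gao, S. and Malham\'e, R. (2026). Price-coordinated mean field games with state augmentation for decentralized battery charging. arXiv:2604.05269.

\bibitem[Arabneydi and Mahajan(2016)]{AM16}
Arabneydi, J. and Mahajan, A. (2016). Linear quadratic mean field teams: optimal and approximately optimal decentralized solutions. arXiv:1609.00056.

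\bibitem[Basna et~al.(2014)]{BHK14}
Basna, R., Hilbert, A. and Kolokoltsov, V.~N. (2014). A $1/n$ Nash equilibrium for non-linear Markov games of mean-field-type on finite state space. arXiv:1403.0426.

\bibitem[Bo et~al.(2025)]{BLW25}
Bo, L., Liu, F. and Wang, S. (2025). EV charging in smart grids: mean field equilibrium and approximate non-cooperative and cooperative strategies. arXiv:2509.04963.

\bibitem[Boyd and Vandenberghe(2004)]{BV04}
Boyd, S. and Vandenberghe, L. (2004). \emph{Convex Optimization}. Cambridge University Press.

\bibitem[Carmona and Delarue(2013)]{CD13}
Carmona, R. and Delarue, F. (2013). Probabilistic analysis of mean-field games. \emph{SIAM J. Control Optim.} 51, 2705--2734.

\bibitem[Fontana et~al.(2026)]{FMP26}
Fontana, N., Martini, M. and Pham, H. (2026). Linear-quadratic mean field games with Volterra dynamics. arXiv:2610.37622.

\bibitem[Huang et~al.(2012)]{HCM12}
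Huang, M., Caines, P.~E. and Malham\'e, R.~P. (2012). Social optima in mean field LQG control: centralized and decentralized strategies. \emph{IEEE Trans. Automat. Control} 57, 1736--1751.

\bibitem[Huang et~al.(2006)]{HMC06}
Huang, M., Malham\'e, R.~P. and Caines, P.~E. (2006). Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6, 221--252.

\bibitem[Huang and Yang(2021a)]{HY21a}
Huang, M. and Yang, X. (2021a). Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria. arXiv:2107.09168.

\bibitem[Huang and Yang(2021b)]{HY21b}
Huang, M. and Yang, X. (2021b). Linear quadratic mean field social optimization: asymptotic solvability and decentralized control. arXiv:2012.15468.

\bibitem[Lasry and Lions(2007)]{LL07}
Lasry, J.-M. and Lions, P.-L. (2007). Mean field games. \emph{Jpn. J. Math.} 2, 229--260.

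\bibitem[Liu(2026)]{Liu26}
Liu, J. (2026). Nash bounds for entropy-regularized linear-quadratic games with continuous types. arXiv:2611.38871.

\bibitem[Ma et~al.(2013)]{MCH13}
Ma, Z., Callaway, D.~S. and Hiskens, I.~A. (2013). Decentralized charging control of large populations of plug-in electric vehicles. \emph{IEEE Trans. Control Syst. Technol.} 21, 67--78.

\bibitem[Wang and Huang(2019)]{WH19}
Wang, B. and Huang, M. (2019). Mean field production output control with sticky prices: Nash and social solutions. \emph{Automatica} 100, 90--98.

\end{thebibliography}

\end{document}
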